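\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\def\EE{\mathbb{E}}
\def\erre{\mathbb{R}}
\def\APM{\mathcal{APM}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The \texorpdfstring{$k$}{k}-Facility Location Problem With an Unknown Prior: When Truthful Mechanisms Can Be Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The \texorpdfstring{$k$}{k}-Facility Location Problem With an Unknown Prior}
\institute{}
\maketitle

\begin{abstract}
We study the $k$-Facility Location Problem ($k$-FLP) when the positions of $n$ agents are sampled from a distribution that the designer does not know.
Percentile mechanisms are asymptotically optimal on the line, but only once they have been tuned to the distribution.
We show that, with many facilities, the tuning can be done truthfully from the reports themselves.
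For every dimension and every $\ell_p$ norm, we construct one deterministic, anonymous, and dominant-strategy truthful mechanism whose Bayesian approximation ratio tends to $1$ whenever $k\to\infty$ and $k=o(n)$.
This holds for every distribution with a nonzero absolutely continuous part and a finite moment of order greater than one.
It also holds for adversarial positions in a bounded set, perturbed by i.i.d.\ noise that has a fixed density and such a moment.
Conversely, in the range $2\le k\le(1-\sigma)n$ with $\sigma>0$ fixed, both conditions on $k$ are necessary for optimality over this class of distributions, even for randomized mechanisms that are truthful in expectation.

\keywords{Prior-Independent Mechanism Design \and Facility Location Problem \and Optimal Quantization.}
\end{abstract}

\section{Introduction}

A planner who cannot use money has few ways of making agents tell the truth, and the price is usually paid in efficiency.
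The $k$-Facility Location Problem ($k$-FLP) is the standard setting in which this price is measured \cite{PT}.
Each of $n$ agents reports a position, the planner opens $k$ facilities, and each agent travels to the nearest one.
In the worst case the price is infinite: already on the line, no deterministic, anonymous, and truthful mechanism has a bounded approximation ratio when $k\ge3$ \cite{FT14}.

Auricchio and Zhang \cite{AZ} showed that typical instances behave very differently.
Suppose that the agents are sampled from a regular distribution $\mu$ on the line and that $k$ is fixed.
Then a percentile mechanism, which opens facilities at prescribed order statistics of the reports, is asymptotically optimal as $n\to\infty$, provided that its percentiles are computed from $\mu$.
Knowledge of $\mu$ is a strong assumption here, since a designer who has it can reach the same limit without reading the reports.
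Two results in \cite{AZ} weaken the assumption: it is enough to know $\mu$ up to location and scale, and a good approximation of $\mu$ causes only a small loss.

We ask whether the assumption can be removed, on the line and in higher dimensions.
The obvious plan is to estimate $\mu$ from the reports and then run the best percentile mechanism for the estimate.
This lets each agent influence the choice of the percentiles.
Nor can one set aside a sample of agents for the estimate, because these agents use the facilities too.
We show that an exactly truthful version of the plan nevertheless exists when there are many facilities.

\subsection{Our Contribution}

We work in $\erre^d$ with an $\ell_p$ norm, with $d$ and $p$ fixed.
We call a distribution \emph{admissible} if it has a nonzero absolutely continuous part and a finite moment of some order greater than one.
It may have atoms, a discontinuous density, and a disconnected or unbounded support.

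Our main result is the \emph{Adaptive Percentile Mechanism} $\APM$.
It is deterministic, anonymous, and truthful on every profile (Theorem~\ref{thm:truthful}), and it receives no information about the distribution.
For every admissible distribution, its Bayesian approximation ratio tends to $1$ as soon as $k\to\infty$ and $k/n\to0$, however slowly (Theorem~\ref{thm:bayes}).
The proof rests on a statement about deterministic profiles (Theorem~\ref{thm:profile}), so it also covers agents that are not identically distributed or not independent (Corollaries~\ref{cor:smooth} and~\ref{cor:exch}).
For instance, on the line the worst-case ratio of $\APM$ is infinite for all $k\ge3$, by \cite{FT14}.
Yet if bounded adversarial positions are perturbed by Gaussian noise of any fixed positive variance, the ratio tends to $1$ in the regime above.

The idea is as follows.
We divide space into cells.
In a cell with $N$ reports, we place facilities by a periodic pattern in the space of ranks, stretched so that it has about $s^d$ points.
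Suppose that, when an agent enters the cell, \emph{neither $s$ nor $N/s$ decreases}.
Then each rank in use increases by zero or one, and this forces every existing facility of the cell to move weakly towards the newcomer.
Optimal quantization asks for $s$ proportional to $N^{1/(d+1)}$, which is compatible with both requirements.

We then show that the regime cannot be enlarged.
For every fixed $k\ge2$, there are two admissible distributions, both with atoms, that no truthful mechanism serves optimally at once (Theorem~\ref{thm:fixed}).
When $k/n$ stays away from $0$ and $1$, every truthful mechanism loses a constant factor, even for the uniform distribution and even if this distribution is known (Theorem~\ref{thm:linear}).
Both bounds allow randomization.
Hence, for $2\le k\le(1-\sigma)n$, a truthful mechanism can be asymptotically optimal for all admissible distributions \emph{if and only if} $k\to\infty$ and $k=o(n)$ (Theorem~\ref{thm:iff}).

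The positive results are asymptotic.
The parameters of $\APM$ are chosen to cover all admissible distributions, and we claim no rate of convergence.

\subsection{Related Work}

Truthful location of one facility on the line is governed by generalized medians \cite{Moulin}.
For two facilities, deterministic mechanisms lose a factor $\Omega(n)$ in the worst case, while a randomized one achieves ratio $4$ \cite{LSWZ}.
Randomized mechanisms with constant ratio for three facilities on the line were found recently by Aziz, Mackenzie, and Suzuki \cite{AMS} and by Jia \cite{Jia}; both rules become manipulable at $k=4$.
For general $k$ on $[0,1]$, Golomb and Tzamos \cite{GT} obtain an additive error of order $1/k$.
For a distribution with a density, this is the order of the optimal cost itself.

Percentile mechanisms, including their coordinate-wise form in $\erre^d$, are due to Sui, Boutilier, and Sandholm \cite{SBS}.
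They optimize the percentiles for a given distribution, and Golowich, Narasimhan, and Parkes \cite{GNP} learn more general rules from training samples.
The work closest to ours is \cite{AZ}, from which we take the Bayesian approximation ratio and the view of the $k$-FLP as a Wasserstein projection.
In these works, the information used for tuning comes from outside the strategic reports.
Doing without such information is the aim of prior-independent mechanism design, which is well developed for auctions \cite{DRY}.
We know of no earlier truthful mechanism for the $k$-FLP that is asymptotically optimal, as $k$ grows, for all densities on an interval.

Without incentives, the behaviour of the optimal cost for large $k$ is classical.
See \cite{Zador,BW,GL} for quantization and \cite{Pap,HS} for random $k$-median instances.
From this theory we borrow the optimal density of facilities, the periodic repetition of an optimal configuration, and the separation of cells by a few extra points.
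The last device appears in the proof of Zador's theorem in \cite{GL}; here it serves to control incentives.
Lemmas~\ref{lem:delete} and~\ref{lem:pattern} are elementary facts of a known kind (compare \cite{Gruber}), which we prove for completeness.
Asking that $s$ grow with $N$ recalls population monotonicity in apportionment \cite{BY}.
The new ingredient is to combine this with the monotonicity of $N/s$.

\section{Preliminaries}

We fix $d\ge1$ and an $\ell_p$ norm $\|\cdot\|$ on $\erre^d$, with $1\le p\le\infty$.
The coordinates of a point $y$ are $y^1,\dots,y^d$.
The norm is non-decreasing in each $|y^a|$, and $\|y\|_\infty\le\|y\|\le\|y\|_1\le d\|y\|_\infty$.
We set
\[
\alpha:=\frac{d}{d+1}.
\]
The letters $c,C$ denote positive constants that may change from line to line.
They depend only on $d$, on $p$, and on the parameters $\delta,\sigma$ where these appear.

\paragraph{The $k$-Facility Location Problem.}
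A profile is a vector $\vec x=(x_1,\dots,x_n)$ of points of $\erre^d$, with empirical measure $\mu_{\vec x}$.
An outcome is a nonempty set $S\subset\erre^d$ of at most $k$ points.
Its Social Cost is $SC(\vec x,S)=\frac1n\sum_i\dist(x_i,S)$, and $SC_{opt}(\vec x)$ is the least Social Cost of an outcome.

\paragraph{Mechanisms and Bayesian Analysis.}
A mechanism $f$ is a measurable map from profiles to outcomes, possibly random.
It is \emph{truthful} if
\[
\EE\dist(x_i,f(\vec x))\le\EE\dist(x_i,f(x_i',\vec x_{-i}))\qquad\text{for all }\vec x,\ i,\ x_i',
\]
where the expectation is only over the coins of $f$.
All our results, including the lower bounds, refer to this dominant-strategy notion.
We write $SC_f(\vec x)=\EE\,SC(\vec x,f(\vec x))$.
For a random profile $\vec X$, the Bayesian approximation ratio is
\[
B_{ar}(f):=\frac{\EE[SC_f(\vec X)]}{\EE[SC_{opt}(\vec X)]}.
\]
We write $B_{ar}(f,\mu)$ when the agents are i.i.d.\ with law $\mu$.

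\paragraph{Wasserstein Projections and Quantization.}
For a finite measure $\nu$, let
\[
e_k(\nu):=\inf_{|S|\le k}\int\dist(y,S)\,d\nu(y),\qquad
m_\delta(\nu):=\int(1+\|y\|)^{1+\delta}d\nu(y).
\]
For a probability measure, $e_k(\nu)$ is the $W_1$ distance from $\nu$ to the measures with at most $k$ atoms, and $SC_{opt}(\vec x)=e_k(\mu_{\vec x})$.
We denote by $\rho_\nu$ the density of the absolutely continuous part of $\nu$.
We use Zador's theorem in the following form; the passage from probability measures to finite measures is by homogeneity.

\begin{theorem}[{\cite[Theorem 6.2]{GL}}]\label{thm:zador}
There is $Q\in(0,\infty)$, depending only on $d$ and on the norm, such that every finite measure $\nu$ with $m_\delta(\nu)<\infty$ for some $\delta>0$ satisfies
\[
\lim_{k\to\infty}k^{1/d}e_k(\nu)=\mathcal Z(\nu):=Q\Big(\int\rho_\nu^\alpha\Big)^{1/\alpha}<\infty.
\]
For $d=1$, one has $Q=\frac14$.
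\end{theorem}

\paragraph{Histograms.}
A \emph{mesh} is a number $\eps=2^{-j}$ with $j\ge0$ an integer.
The histogram $\nu^{[\eps]}$ is the function equal to $\nu(J)/\eps^d$ on each cube $J=\eps(z+[0,1)^d)$, $z\in\mathbb Z^d$.
A point with law $\nu$ can be coupled with a point with density $\nu^{[\eps]}$ so that the two always lie in the same cube.

\paragraph{Basic Assumptions.}
A probability measure $\mu$ is \emph{admissible} if $\int\rho_\mu>0$ and $m_\delta(\mu)<\infty$ for some $\delta>0$.
In this case $\mathcal Z(\mu)>0$.
We write $\mathcal U$ for the uniform distribution on $[0,1]^d$.

\section{The Adaptive Percentile Mechanism}

We first observe that having many facilities does not rescue percentiles that are fixed in advance.

\begin{example}
Let $d=1$, choose a percentile vector in $[0,1]^k$ for every $k$, and fix an integer $J$.
One of the intervals $(\frac{j-1}J,\frac jJ)$, $1\le j\le J$, contains at most $k/J$ of the percentiles for infinitely many $k$.
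Let $\mu$ have a continuous quantile function, with slope $J$ on this interval and slope $1/J$ elsewhere.
Then $\int\sqrt{\rho_\mu}\le2/\sqrt J$, so $\mathcal Z(\mu)\le1/J$.
As $n\to\infty$, the facilities converge to the corresponding quantiles of $\mu$.
A mass $1/J$ is uniform on a unit interval, and for the values of $k$ above its interior holds at most $k/J$ of these quantiles.
The limit cost is thus at least $\frac1J\cdot\frac1{4(k/J+2)}$.
The limit ratio is at least $J/4-o(1)$ along these $k$, and $J$ is arbitrary.
\end{example}

\subsection{Percentiles at a Real Scale}

We need a family of percentile rules indexed by a real parameter $s$.
We obtain it by looking at one periodic pattern through a window of side $s$.

\begin{lemma}\label{lem:delete}
Let $\nu$ be a measure of total mass $m$ on a cube of side $L$, and let $S$ be a set of $j\ge2$ points of the cube.
Some point can be deleted from $S$ so that $\int\dist(y,S)\,d\nu$ grows by at most $8dmLj^{-1-1/d}$.
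\end{lemma}

\begin{proof}
Let $r=2Lj^{-1/d}$.
An $\ell_\infty$ ball of radius $r$ centred in the cube meets it in volume at least $\min\{r,L\}^d\ge2L^d/j$.
Hence at most $j/2$ points of $S$ have no other point of $S$ within $\ell_\infty$ distance $2r$.
Fewer than $j/2$ points serve a mass greater than $2m/j$.
Deleting a point that is in neither group costs at most $2rd\cdot2m/j$.
\qed
\end{proof}

Given an integer $h\ge2$, let $A$ minimize the average of $\dist(u,A)$ over $u\in[0,h]^d$ among the sets of $h^d$ points.
We may take $A\subset[0,h]^d$, by projecting each coordinate.
The minimum is $Q_h:=h\,e_{h^d}(\mathcal U)$, and $Q_h\to Q$ as $h\to\infty$ by Theorem~\ref{thm:zador}.
Define
\[
\Lambda:=A+h\mathbb Z^d,\qquad\Lambda_s:=\Lambda\cap(0,s]^d,\qquad R:=17d^2.
\]
On the line, $\Lambda$ is simply $\mathbb Z+\frac12$.

\begin{lemma}\label{lem:pattern}
Let $s\ge\max\{h,18d\}$.
Then $|\Lambda_s|\le(s+h)^d$.
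Moreover, on $[0,s]^d$ the function $\dist(\cdot,\Lambda_s)$ is at most $R$ and has average at most $Q_h+Ch/s$.
\end{lemma}

\begin{proof}
A half-open cube of side $h$ contains at most $h^d$ points of $\Lambda$, and $\lceil s/h\rceil^d$ such cubes cover $(0,s]^d$.
This gives the first claim.

Let $z\in[0,h]^d$ and $r=\dist(z,A)\le dh$.
By Lemma~\ref{lem:delete}, we can delete a point of $A$ and increase $\int_{[0,h]^d}\dist(u,A)\,du$ by at most $8d$.
Adding $z$ then saves at least $r/2$ at each $u$ with $\|u-z\|_\infty\le r/(4d)$.
The optimality of $A$ gives $\frac r2(\frac r{4d})^d\le8d$, so $r\le8d$.
Thus $\dist(\cdot,\Lambda)\le8d$ everywhere, and $Q_h\le8d$.

It follows that $\dist(\cdot,\Lambda_s)=\dist(\cdot,\Lambda)$ on $[9d,s-9d]^d$.
Every point of $[0,s]^d$ is within $9d^2$ of this inner cube, which gives the bound $R$.
The inner cube contributes at most $(1+h/s)^dQ_h$ to the average, and the rest contributes at most $18d^2R/s$.
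\qed
\end{proof}

Let $\nu$ be a probability measure with bounded support.
Let $F_a$ be the c.d.f.\ of its $a$-th marginal, and let $q_a(u)=\inf\{t:F_a(t)\ge u\}$ for $u\in(0,1]$.
The \emph{percentile set of $\nu$ at scale $s$} is
\[
P(\nu,s):=\big\{\big(q_1(\lambda^1/s),\dots,q_d(\lambda^d/s)\big):\lambda\in\Lambda_s\big\}.
\]
If $\nu$ is the empirical measure of $N$ points, then $q_a(\lambda^a/s)$ is the $\lceil N\lambda^a/s\rceil$-th smallest of their $a$-th coordinates.

\subsection{The Mechanism}

Given a large $k$, let $h$ be the largest power of two not exceeding $\log k$, and set
\[
\ell:=h^{-6},\qquad\tau:=h\ell^d,\qquad\omega:=k^{-1/d}/h.
\]
We divide the box $B=[-h,h)^d$ into $M=(2h^7)^d$ half-open cubes of side $\ell$, called \emph{cells}.
The \emph{core} of a cell is the concentric closed cube of side $\ell-2\omega$.

A set $\Gamma$ of facilities is opened regardless of the reports.
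It has two parts.
The first is a grid on the faces of the cells, such that every boundary point of a cell is within $\omega$ of it.
This takes at most $CM(1+\ell/\omega)^{d-1}=o(k)$ points.
The second serves agents outside $B$.
It consists of the origin and, for each integer $j$ with $\log_2h\le j\le\sqrt k$, of the centres of a subdivision of $[-2^{j+1},2^{j+1}]^d$ into $\lfloor(k/j^2)^{1/d}\rfloor^d$ equal cubes.
This takes at most $1+k\sum_{j\ge\log_2h}j^{-2}=o(k)$ points.

If $2^j\le\|y\|_\infty<2^{j+1}$ with $j\ge\log_2h$, then $\dist(y,\Gamma)\le4d\,2^j(j^2/k)^{1/d}$; for $j>\sqrt k$ the origin gives this bound.
Therefore
\begin{equation}\label{eq:tail}
\dist(y,\Gamma)\le Ck^{-1/d}\|y\|_\infty(\log_2\|y\|_\infty)^2\qquad\text{for all }y\notin B.
\end{equation}

Define $K$ by $K^{1/d}=(k-|\Gamma|)^{1/d}-hM^{1/d}$, so that $K/k\to1$.
Fix $k_0$ such that, for all $k\ge k_0$, these quantities are well defined and
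\begin{equation}\label{eq:k0}
h\ge2,\qquad2\omega<\ell,\qquad K\ge k/2,\qquad(K\tau^d/M)^{1/d}\ge\max\{h^2,18d\}.
\end{equation}
For $k<k_0$, the mechanism $\APM$ returns the origin.
For $k\ge k_0$, it proceeds as follows.
\begin{enumerate}[label=(\roman*)]
\item It counts the number $N_I$ of reports in each cell $I$ and computes
\begin{equation}\label{eq:scale}
w_I:=\Big(\frac{N_I}n+(2\tau)^{d+1}\Big)^{\alpha},\quad
W:=\sum_Iw_I,\quad
s_I:=\Big(K\min\Big\{\frac{w_I}W,\tau\Big\}\Big)^{1/d}.
\end{equation}
\item For each cell with $N_I\ge1$, it forms $P(\nu_I,s_I)$, where $\nu_I$ is the empirical measure of the reports in $I$.
It projects these points coordinate-wise onto the core of $I$, obtaining a set $S_I$.
If $N_I=0$, then $S_I=\emptyset$.
\item It returns $\Gamma\cup\bigcup_IS_I$.
\end{enumerate}
Since $(2\tau)^d\le w_I\le2$, condition \eqref{eq:k0} gives $s_I\ge\max\{h^2,18d\}$ for every cell.

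\subsection{Truthfulness}

An agent who leaves her cell also changes the total weight $W$.
The additive term and the cap in \eqref{eq:scale} keep this effect small enough for the following lemma.

\begin{lemma}\label{lem:mono}
Suppose that a cell $I$ holds $N\ge2$ reports and has scale $s$.
Move one of these reports to any point outside $I$, and let $s'$ be the new scale of $I$.
Then
\[
s'\le s\qquad\text{and}\qquad\frac{N-1}{s'}\le\frac Ns.
\]
\end{lemma}

\begin{proof}
Write $w,W$ for the values of $w_I,W$ before the move, and $w',W'$ for those after it.
The weight of $I$ decreases and no other weight does.
Hence $w'/W'\le w/W$ and $s'\le s$.
If $w'/W'\ge\tau$, then $s'=s$ and we are done.

Otherwise $W'>w'/\tau\ge(N-1)/(n\tau)$.
At most one weight increases.
The derivative of $t\mapsto(t+(2\tau)^{d+1})^\alpha$ is at most $\alpha/(2\tau)$ for $t\ge0$, so $W'-W\le\alpha/(2\tau n)$.
Therefore
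\[
\frac W{W'}\ge1-\frac\alpha{2(N-1)}\ge1-\frac\alpha N\ge\Big(1-\frac1N\Big)^\alpha.
\]
We also have $w'/w\ge(1-1/N)^\alpha$.
Since $2\alpha\le d$,
\[
(s')^d=K\frac{w'}{W'}\ge\Big(1-\frac1N\Big)^{2\alpha}K\frac wW\ge\Big(1-\frac1N\Big)^ds^d,
\]
which is the second inequality.
\qed
\end{proof}

\begin{theorem}\label{thm:truthful}
For all $n$ and $k$, the mechanism $\APM$ is deterministic, anonymous, and truthful, and it opens at most $k$ facilities.
\end{theorem}

\begin{proof}
We may assume $k\ge k_0$.
The first two properties are clear.
Since $\sum_Is_I^d\le K$, Lemma~\ref{lem:pattern} and Minkowski's inequality give
\[
\sum_I|S_I|\le\sum_I(s_I+h)^d\le(K^{1/d}+hM^{1/d})^d=k-|\Gamma|.
\]

Fix an agent with true position $x$, and fix the other reports.
Let $J$ be a cell that does not contain $x$, and let $y$ lie in its core.
The segment from $x$ to $y$ meets the boundary of $J$ at a point $z$ with $\|z-y\|\ge\omega$.
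Hence
\[
\dist(x,\Gamma)\le\|x-z\|+\omega\le\|x-y\|.
\]
So, whatever the agent reports, her cost is $\dist(x,\Gamma)$ if $x\notin B$, and it is $\dist(x,\Gamma\cup S_I)$ if $x$ lies in the cell $I$.
In the second case, we show that each point of $S_I$ after a misreport is matched by a point of the truthful $S_I$ that is at least as close to $x$.

Let $N$ and $s$ be the count and the scale of $I$ under the truthful report, and let $s'$ be its scale after the misreport.
If the misreport leaves $I$ empty, there is nothing to prove.
Otherwise $s'\le s$, so each $\lambda\in\Lambda_{s'}$ also belongs to $\Lambda_s$.
Let $y'$ and $y$ be the points that $\lambda$ generates, before the projection, after the misreport and under the truthful report respectively.

Fix a coordinate $a$.
Let $z_1\le\dots\le z_{N-1}$ be the $a$-th coordinates of the other reports in $I$, and put $z_0=-\infty$ and $z_N=+\infty$.
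With $r=\lceil N\lambda^a/s\rceil$, the number $y^a$ is the point of $[z_{r-1},z_r]$ closest to $x^a$.
We claim that $(y')^a$ lies in the same interval.
If the misreport is in $I$, then $N$, $s$, and $r$ are unchanged, and the claim is clear.
If it is not, then $(y')^a=z_{r'}$ with $r'=\lceil(N-1)\lambda^a/s'\rceil$.
By Lemma~\ref{lem:mono},
\[
0\le\frac{N\lambda^a}s-\frac{(N-1)\lambda^a}{s'}\le\frac{\lambda^a}{s'}\le1.
\]
Thus $r'\in\{r-1,r\}$, and the claim follows.

In particular, $y^a$ lies between $x^a$ and $(y')^a$.
Let $\Pi$ be the projection onto the $a$-th side of the core.
As $\Pi$ is monotone, $\Pi y^a$ lies between $\Pi x^a$ and $\Pi(y')^a$.
Moreover, $\Pi x^a$ lies between $x^a$ and any point of that side.
Hence $|x^a-\Pi y^a|\le|x^a-\Pi(y')^a|$.
This holds for every $a$, so the monotonicity of the norm completes the proof.
\qed
\end{proof}

\section{The Bayesian Analysis of the Adaptive Percentile Mechanism}

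We first bound the cost inside one cell, then sum over the cells for a deterministic profile, and finally let the profile be random.

\subsection{The Cost Inside a Cell}

For a probability measure $\nu$ on $[0,1)^d$, set
\[
\gamma(\nu,s):=s\int\dist(y,P(\nu,s))\,d\nu(y).
\]
This normalized cost is always bounded, and it is at most about $Q$ when $\nu$ is nearly uniform.

\begin{lemma}\label{lem:cell}
Let $s\ge\max\{h,18d\}$.
Then $\gamma(\nu,s)\le2dR$.
Moreover, for every mesh $\eps$,
\[
\gamma(\nu,s)\le Q_h+C\Big(D+\frac hs+\eps s\Big),\qquad\text{where }D:=\int_{[0,1)^d}|\nu^{[\eps]}-1|.
\]
\end{lemma}

\begin{proof}
Let $X$ have law $\nu$.
Given $X$, draw $U^a$ uniformly between the left limit and the value of $F_a$ at $X^a$.
Then each $U^a$ is uniform on $(0,1)$, and $X^a=q_a(U^a)$ almost surely.
Let $V$ be a point of $\Lambda_s/s$ nearest to $U$, and put $\psi(u)=\dist(u,\Lambda_s/s)$.
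By Lemma~\ref{lem:pattern}, $\|U-V\|=\psi(U)\le R/s$.
Let $H$ be a bounded non-decreasing function on $(0,1]$, extended by $\inf H$ to the left and by $\sup H$ to the right.
Then
\begin{equation}\label{eq:osc}
\EE|H(U^a)-H(V^a)|\le\int_\erre\Big(H\big(u+\tfrac Rs\big)-H\big(u-\tfrac Rs\big)\Big)du=\frac{2R}s(\sup H-\inf H).
\end{equation}
The point $(q_a(V^a))_a$ belongs to $P(\nu,s)$.
Taking $H=q_a$ and summing over $a$ proves the first bound.

For the second bound, assume first that $\nu$ has density $g=\nu^{[\eps]}$.
Its marginal densities satisfy $\int_0^1|g_a-1|\le D$.
Let $H_a(u)=\int_0^{q_a(u)}|g_a-1|$.
As $F_a$ is continuous, for $u<v$ we have
\[
q_a(v)-q_a(u)=(v-u)+\int_{q_a(u)}^{q_a(v)}(1-g_a)\le(v-u)+H_a(v)-H_a(u).
\]
Hence $\dist(X,P(\nu,s))\le\psi(U)+\sum_a|H_a(U^a)-H_a(V^a)|$.
By \eqref{eq:osc}, the sum has expectation at most $2dRD/s$.

The product density $g_1\otimes\dots\otimes g_d$ is within $dD$ of $1$ in $L^1$, hence within $(d+1)D$ of $g$.
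The map $y\mapsto(F_a(y^a))_a$ sends this product to $\mathcal U$, and it sends $X$ to $U$.
Using Lemma~\ref{lem:pattern} again,
\[
\EE\psi(U)\le\int\psi\,d\mathcal U+(d+1)D\frac Rs\le\frac1s\Big(Q_h+C\frac hs+CD\Big).
\]
This proves the bound in this case.
Finally, replacing a general $\nu$ by its histogram moves each coordinate of $X$, and hence each quantile $q_a(u)$, by at most $\eps$.
It therefore changes $\gamma$ by at most $2d\eps s$.
\qed
\end{proof}

\subsection{The Cost of a Deterministic Profile}

The next theorem involves no randomness.
It shows that $\APM$ is nearly optimal on profiles that resemble an admissible distribution at a resolution finer than $k^{-1/d}$.

\begin{theorem}\label{thm:profile}
Fix $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item For $k\ge k_0$, every profile satisfies $k^{1/d}SC_{\APM}(\vec x)\le C\,m_\delta(\mu_{\vec x})$.
\item Let $\mu$ be admissible.
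Consider a sequence of triples $(k,\vec x,\eps)$, with $\eps$ a mesh, along which $m_\delta(\mu_{\vec x})$ is bounded and
\[
k\to\infty,\qquad\eps k^{1/d}\to0,\qquad\int\big|\mu_{\vec x}^{[\eps]}-\mu^{[\eps]}\big|\to0.
\]
Then $k^{1/d}SC_{\APM}(\vec x)$ and $k^{1/d}SC_{opt}(\vec x)$ both converge to $\mathcal Z(\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g$ be equal to $\mu_{\vec x}^{[\ell]}$ on $B$ and to zero elsewhere.
Put $\zeta=(2\tau)^{d+1}\ell^{-d}$ and $Z=\int_B(g+\zeta)^\alpha$.
On a cell $I$, definition \eqref{eq:scale} reads
\begin{equation}\label{eq:density}
(s_I/\ell)^d=K\min\big\{(g+\zeta)^\alpha/Z,\ h\big\}.
\end{equation}
Since $d-\alpha\ge\frac12$ and $\ell=h^{-6}$, we have
\begin{equation}\label{eq:Z}
0\le Z-\int g^\alpha\le(2h)^d\zeta^\alpha=(4h^2\ell^{d-\alpha})^d\le(4/h)^d.
\end{equation}

For a nonempty cell $I$, let $\gamma_I$ be the value of $\gamma(\cdot,s_I)$ at the measure $\nu_I$ rescaled to $[0,1)^d$.
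Let $\bar\gamma$ be the function equal to $\gamma_I$ on each such cell and to zero elsewhere.
By Lemma~\ref{lem:cell}, $\bar\gamma\le2dR$.
The projection onto the core moves a facility by at most $d\omega$, so the agents in $I$ pay at most $\gamma_I\ell/s_I+d\omega$ on average.
We sum over the cells, using \eqref{eq:density} and $g(g+\zeta)^{-\alpha/d}\le g^\alpha$, and we apply \eqref{eq:tail} outside $B$.
This gives
\begin{equation}\label{eq:master}
k^{1/d}SC_{\APM}(\vec x)\le\Big(\frac{kZ}K\Big)^{1/d}\int\bar\gamma\,g^\alpha+Ch^{-1/d}+Ch^{-\delta/2}m_\delta(\mu_{\vec x}).
\end{equation}
Next, $\int g(y)(1+\|y\|)^{1+\delta}dy\le Cm_\delta(\mu_{\vec x})$, because the cells have side at most $1$.
As $\alpha/(1-\alpha)=d$, H\"older's inequality gives, for every measurable set $E$,
\begin{equation}\label{eq:holder}
\int_Eg^\alpha\le C\,m_\delta(\mu_{\vec x})^\alpha\Big(\int_E(1+\|y\|)^{-(1+\delta)d}dy\Big)^{1-\alpha}.
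\end{equation}
Since $m_\delta(\mu_{\vec x})\ge1$, inequalities \eqref{eq:Z} and \eqref{eq:holder} show that $Z\le Cm_\delta(\mu_{\vec x})^\alpha$.
The first term of \eqref{eq:master} is at most $CZ^{1+1/d}=CZ^{1/\alpha}$, and (a) follows.

\smallskip
\emph{Upper bound in (b).}
Write $\rho=\rho_\mu$.
It suffices to show that every subsequence has a further subsequence along which $\limsup k^{1/d}SC_{\APM}(\vec x)\le\mathcal Z(\mu)$.
Eventually $\eps\le\ell$, so the grid of mesh $\eps$ refines the cells.
Each point $y$ eventually lies in a cell $I(y)$, and
\[
\frac1{\ell^d}\int_{I(y)}\big|\mu_{\vec x}^{[\eps]}-\rho(y)\big|
\le\frac1{\ell^d}\int_{I(y)}\big|\mu_{\vec x}^{[\eps]}-\mu^{[\eps]}\big|
+\frac{|\mu-\rho(y)\mathrm{Leb}|(I(y))}{\ell^d}.
\]
The last term tends to zero for almost every $y$, by the Lebesgue differentiation theorem for measures.
The first term on the right has integral over $y\in B$ at most $\int|\mu_{\vec x}^{[\eps]}-\mu^{[\eps]}|$, which tends to zero.
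So, along a subsequence, the left-hand side tends to zero for almost every $y$.

In particular, $g\to\rho$ almost everywhere.
By \eqref{eq:holder}, the functions $g^\alpha$ are uniformly integrable and have uniformly small tails.
Vitali's theorem gives $g^\alpha\to\rho^\alpha$ in $L^1$, and then \eqref{eq:Z} gives $Z\to\int\rho^\alpha>0$.

Now take a point $y$ at which the convergence above holds and $\rho(y)>0$.
We apply Lemma~\ref{lem:cell} to the rescaled cell $I=I(y)$, with mesh $\eps/\ell$.
Its three error terms vanish:
\begin{gather*}
D=\frac1{\ell^dg(y)}\int_{I}\big|\mu_{\vec x}^{[\eps]}-g(y)\big|\to0,\qquad\frac h{s_I}\le\frac1h\to0,\\
\frac{\eps s_I}\ell\le\eps k^{1/d}\Big(\frac{(g(y)+\zeta)^\alpha}Z\Big)^{1/d}\to0.
\end{gather*}
Thus $\limsup\bar\gamma\le Q$ almost everywhere on $\{\rho>0\}$.
Since $\bar\gamma$ is bounded, the $L^1$ convergence and the reverse Fatou lemma give
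\[
\limsup\int\bar\gamma\,g^\alpha=\limsup\int\bar\gamma\,\rho^\alpha\le Q\int\rho^\alpha.
\]
By \eqref{eq:master}, $\limsup k^{1/d}SC_{\APM}(\vec x)\le Q(\int\rho^\alpha)^{1+1/d}=\mathcal Z(\mu)$.

\smallskip
\emph{Lower bound in (b).}
Fix $\eta>0$ and an integer $L\ge1$, and let $E=[-L,L)^d$.
Let $G$ be a grid of at most $\eta k$ points with $\dist(\cdot,G)=O(k^{-1/d})$ on $E$.
Let $S$ be an optimal outcome for $\vec x$, and let $\varphi=\dist(\cdot,S\cup G)$.
As $\varphi$ is $1$-Lipschitz,
\[
\Big|\int_E\varphi\,d\mu_{\vec x}-\int_E\varphi\,d\mu\Big|
\le2d\eps+\sup_E\varphi\cdot\int\big|\mu_{\vec x}^{[\eps]}-\mu^{[\eps]}\big|=o(k^{-1/d}).
\]
Hence $SC_{opt}(\vec x)\ge e_{\lfloor(1+\eta)k\rfloor}(\mu|_E)-o(k^{-1/d})$.
By Theorem~\ref{thm:zador},
\[
\liminf k^{1/d}SC_{opt}(\vec x)\ge(1+\eta)^{-1/d}\mathcal Z(\mu|_E).
\]
We let $\eta\to0$ and $L\to\infty$, and conclude by using $SC_{opt}\le SC_{\APM}$.
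\qed
\end{proof}

\subsection{Asymptotic Optimality Without a Prior}

We can now prove our main result.

\begin{theorem}\label{thm:bayes}
Let $\mu$ be admissible, and let $k\to\infty$ and $k/n\to0$.
Then
\[
B_{ar}(\APM,\mu)\to1.
\]
More generally, suppose that in each instance of the sequence the agents are independent, and let $\bar\mu$ be the average of their laws.
Suppose that $\bar\mu\to\mu$ in total variation and that $m_\delta(\bar\mu)$ is bounded for some $\delta>0$.
Then $k^{1/d}SC_{\APM}(\vec X)$ and $k^{1/d}SC_{opt}(\vec X)$ converge in $L^1$ to $\mathcal Z(\mu)$, so that $B_{ar}(\APM)\to1$.
\end{theorem}

\begin{proof}
We prove the general statement.
Choose a mesh $\eps$ within a factor of two of $(nk)^{-1/(2d)}$.
Then $\eps k^{1/d}\to0$ and $n\eps^d\to\infty$.
By independence, $\EE|\mu_{\vec X}(J)-\bar\mu(J)|\le\sqrt{\bar\mu(J)/n}$ for every cube $J$.
For an integer $L$, we apply the Cauchy--Schwarz inequality to the grid cubes in $[-L,L)^d$ and Markov's inequality outside.
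We obtain
\[
\EE\int\big|\mu_{\vec X}^{[\eps]}-\bar\mu^{[\eps]}\big|\le\sqrt{\frac{(2L)^d}{n\eps^d}}+\frac{2m_\delta(\bar\mu)}L.
\]
As $L$ is arbitrary and $\bar\mu\to\mu$ in total variation, $\int|\mu_{\vec X}^{[\eps]}-\mu^{[\eps]}|\to0$ in probability.
Furthermore, let $\beta=(1+\delta)/(1+\delta/2)>1$.
Jensen's inequality gives $\EE[m_{\delta/2}(\mu_{\vec X})^\beta]\le m_\delta(\bar\mu)$.
So the variables $m_{\delta/2}(\mu_{\vec X})$ are tight and uniformly integrable.

Suppose that one of the two normalized costs does not converge in probability to $\mathcal Z(\mu)$.
Along a subsequence, it then differs from $\mathcal Z(\mu)$ by at least some $\eta>0$ with probability at least $\eta$.
Inside these events we can select profiles whose moments $m_{\delta/2}$ are bounded and whose histogram errors tend to zero.
This contradicts Theorem~\ref{thm:profile}(b).
Finally, both normalized costs are at most $Cm_{\delta/2}(\mu_{\vec X})$ by Theorem~\ref{thm:profile}(a), so the convergence holds in $L^1$.
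\qed
\end{proof}

The first consequence is a guarantee in the style of smoothed analysis \cite{ST}.

\begin{corollary}\label{cor:smooth}
Let $E\subset\erre^d$ be compact, and let $\xi$ be an absolutely continuous admissible distribution.
Let $X_i=z_i+Y_i$, where $z_i\in E$ and the $Y_i$ are i.i.d.\ with law $\xi$.
If $k\to\infty$ and $k/n\to0$, then $B_{ar}(\APM)\to1$ uniformly over $\vec z\in E^n$.
\end{corollary}

\begin{proof}
Every sequence of choices of $\vec z$ has a subsequence along which $\mu_{\vec z}$ converges weakly to some $\nu$.
The map $z\mapsto\rho_\xi(\cdot-z)$ is continuous from $E$ to $L^1$.
Hence the average law $\mu_{\vec z}*\xi$ converges in total variation to the admissible distribution $\nu*\xi$.
Its moment $m_\delta$ is bounded whenever $m_\delta(\xi)<\infty$, so Theorem~\ref{thm:bayes} applies along the subsequence.
\qed
\end{proof}

The second consequence concerns agents that are correlated through a hidden state.

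\begin{corollary}\label{cor:exch}
Let $\mu$ be a random distribution that is almost surely admissible, and let the agents be i.i.d.\ with law $\mu$ conditionally on $\mu$.
If $k\to\infty$ and $k/n\to0$, then $SC_{\APM}(\vec X)/SC_{opt}(\vec X)\to1$ in probability.
\end{corollary}

\begin{proof}
The mechanism does not depend on $\mu$.
Apply Theorem~\ref{thm:bayes} conditionally on $\mu$, and then dominated convergence to the conditional probabilities.
\qed
\end{proof}

\section{The Range of Asymptotic Optimality}

In this section we show that neither hypothesis on $k$ can be dropped.
Mechanisms may be randomized, and they need not be anonymous.

\subsection{A Fixed Number of Facilities}

The argument here adapts a standard worst-case technique, in which a group of co-located agents is moved one agent at a time \cite{LWZ,LSWZ}.

\begin{theorem}\label{thm:fixed}
For every $k\ge2$, there are two admissible distributions such that, for all large $n$, every truthful mechanism has Bayesian approximation ratio greater than $1.03$ for at least one of them.
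\end{theorem}

\begin{proof}
We identify $\erre$ with the first axis.
For $t\in\{3,5\}$, let $\nu_t$ put mass $\frac2{k+2}$ at $0$, and mass $\frac1{k+2}$ at each of $-4$, $t$, and $20j$ for $1\le j\le k-2$.
Our distributions are $\mu_t=(1-\eta)\nu_t+\eta\,\mathcal U$, with $\eta>0$ small.

For an outcome $S$, write $D(u)=\dist(u,S)$ and $\Phi_t=(k+2)\int D\,d\nu_t$.
We claim that
\begin{equation}\label{eq:two}
3\Phi_3+D(3)\ge12\qquad\text{and}\qquad5\Phi_5-D(3)\ge18.
\end{equation}
Two of the $k+1$ atoms of $\nu_t$ share a nearest facility.
For $t=3$, if these are $0$ and $3$, then $\Phi_3\ge3$ and $\Phi_3+D(3)\ge2D(0)+2D(3)\ge6$.
Otherwise $\Phi_3\ge4$.
This proves the first inequality.
For $t=5$, if they are $-4$ and $0$, then $\Phi_5\ge4+D(5)$.
Otherwise $\Phi_5\ge\max\{5,D(5)\}$.
In both cases $5\Phi_5\ge20+D(5)\ge18+D(3)$.

Let $\vec X$ be sampled from $\mu_3$, and obtain $\vec X'$ by moving all the agents at $3$ to $5$.
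Then $\vec X'$ is a sample from $\mu_5$.
Move these agents one at a time.
By truthfulness of $f$, no move decreases the expectation of $D(3)$.
So, for every realization of $\vec X$, \eqref{eq:two} gives
\[
3\,\EE\,\Phi_3(f(\vec X))+5\,\EE\,\Phi_5(f(\vec X'))\ge30.
\]
With probability tending to one, $\mu_{\vec X}\ge(1-2\eta)\nu_3$ and $\mu_{\vec X'}\ge(1-2\eta)\nu_5$.
Hence
\[
3\,\EE[SC_f(\vec X)]+5\,\EE[SC_f(\vec X')]\ge\frac{30(1-2\eta)}{k+2}-o(1).
\]
On the other hand, opening all the atoms except $3$ for $\vec X$, and all except $-4$ for $\vec X'$, shows that
\[
3\,\EE[SC_{opt}(\vec X)]+5\,\EE[SC_{opt}(\vec X')]\le\frac{29}{k+2}+8d\eta.
\]
Since $30/29>1.03$, the claim follows for small $\eta$.
\qed
\end{proof}

\subsection{A Linear Number of Facilities}

Fix $\sigma>0$.
In this subsection $\sigma n\le k\le(1-\sigma)n$, and the agents are i.i.d.\ with law $\mathcal U$.
We put $b=n^{-1/d}$, and all asymptotic estimates are uniform in $k$.
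We use the total cost $T(S)=\sum_i\dist(x_i,S)$, and write $T_j$ for its minimum over $|S|\le j$.
Three bounds will be needed:
\begin{equation}\label{eq:three}
T_j\le Cnj^{-1/d},\qquad T_j\le T_{j+1}+Cb\ \text{ for }j\ge k,\qquad\EE T_k\ge cnb.
\end{equation}
The first comes from a grid, and the second from Lemma~\ref{lem:delete}.
For the third, let $r=\sigma^{1/d}b/4$.
The number of agents who pay less than $r$ is at most $k$ plus the number of pairs of agents at distance less than $2r$.
The expected number of such pairs is at most $n^2(4r)^d/2=\sigma n/2$.
Hence $\EE T_k\ge r\sigma n/2$.

We first replace the budget $k$ by a price $\theta$ per facility.
Let
\[
L_\theta:=\min_S\big(T(S)+\theta|S|\big),
\]
where $S$ ranges over all nonempty finite sets.

\begin{lemma}\label{lem:price}
For large $n$, there is a non-random $\theta\in[cb,Cb]$ such that
\[
\EE T_k+\theta k\le\EE L_\theta+o(nb).
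\]
\end{lemma}

\begin{proof}
Split the unit cube into $m^d$ equal blocks, with $m=\lceil n^{3/(4d)}\rceil$.
Let $G$ be a set that has a point within $b/\log n$ of every boundary point of a block.
We can take $|G|=O(m(\log n/b)^{d-1})=o(n)$.
Let $V_\theta$ be the sum, over the blocks, of
\[
\min_S\Big(\sum_{x_i\text{ in the block}}\dist(x_i,S\cup G)+\theta|S|\Big),
\]
where now $S$ may be empty.
Given any global solution, we can give each block the facilities it contains, and send to $G$ the agents who were served from outside their block.
We can also open a facility at each agent.
These two choices show that
\begin{equation}\label{eq:V}
V_\theta\le L_\theta+nb/\log n\qquad\text{and}\qquad V_\theta\le\theta n.
\end{equation}

The function $\Psi(\theta)=\EE V_\theta-\theta k$ is concave and Lipschitz on $[0,\infty)$, and $\Psi(0)=0$.
Its right derivative at $0$ is $n-k>0$, because almost surely the agents are distinct and lie outside $G$.
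By \eqref{eq:V} and the first bound in \eqref{eq:three} with $j=\lfloor k/2\rfloor$, we have $\Psi(\theta)\le Cnb-\theta k/2$.
So $\Psi$ has a maximizer $\theta\in(0,Cb]$.

The value of each block is a minimum of finitely many affine functions of the price.
Its right and left derivatives at $\theta$ are the smallest and the largest size of an optimal set, and these are at most the population of the block.
As $\theta$ maximizes $\Psi$, the expected sum of the smallest sizes is at most $k$, and the expected sum of the largest sizes is at least $k$.
Switch from the smallest to the largest size one block at a time.
Each switch changes the expected sum by at most $n/m^d\le n^{1/4}$.
For some non-random choice of blocks, the total size $Y$ therefore satisfies $|\EE Y-k|\le n^{1/4}$.

Resampling one agent changes $Y$ by at most the populations of two blocks, a quantity with second moment $O(n^{1/2})$.
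The Efron--Stein inequality gives $\mathrm{Var}\,Y=O(n^{3/2})$, so $\EE|Y-k|=o(n)$.
The chosen sets and $G$ form a solution with at most $Y+|G|$ facilities and total cost at most $V_\theta-\theta Y$.
By the second bound in \eqref{eq:three},
\[
\EE T_k\le\EE\big[V_\theta-\theta Y+Cb\,(Y+|G|-k)^+\big]=\EE V_\theta-\theta k+o(nb).
\]
With the first part of \eqref{eq:V}, this gives the stated inequality.
With the second part and $\EE T_k\ge cnb$, it gives $\theta\ge cb$.
\qed
\end{proof}

At price $\theta$, two agents far from everyone else should share a facility exactly when their distance is below $\theta$.
Just below this threshold, one of them gains by exaggerating the distance.
When $k$ is linear in $n$, such pairs are frequent enough to affect the ratio.

\begin{theorem}\label{thm:linear}
For every $\sigma>0$, there is $c>0$ such that, for all large $n$ and all $\sigma n\le k\le(1-\sigma)n$, every truthful mechanism $f$ satisfies $B_{ar}(f,\mathcal U)\ge1+c$.
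\end{theorem}

\begin{proof}
Let $\theta$ be given by Lemma~\ref{lem:price}.
Call a pair $\{i,j\}$ \emph{isolated} if $t:=\|x_i-x_j\|\le2\theta$ and all other agents are at distance greater than $4\theta$ from both.
Isolated pairs are disjoint.
Given an outcome $S$, put $c_i=\dist(x_i,S)$, and define the \emph{loss} of a pair as
\[
\begin{cases}
(t-c_i-c_j)^+&\text{if it is isolated and }t\le0.9\,\theta,\\
c_i+c_j&\text{if it is isolated and }t\ge1.06\,\theta,\\
0&\text{otherwise.}
\end{cases}
\]
We claim that $T(S)+\theta|S|-L_\theta$ is at least one twentieth of the total loss.

To see this, we improve $S$ at price $\theta$.
First, give a private facility to each agent with $c_i\ge2\theta$.
This saves at least $c_i/2$.
An isolated pair that contains such an agent saves at least $(c_i+c_j)/4$, and its loss is at most $c_i+c_j$.

Now take any other pair with positive loss.
The facilities that serve it are more than $2\theta$ away from all other agents, so after the first step they serve nobody else.
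If $t\le0.9\theta$, then $c_i+c_j<t$, so the pair uses two facilities.
Replacing them by one at $x_i$ saves at least $\theta-t\ge0.1\theta$, while the loss is at most $\theta$.
If $t\ge1.06\theta$, we replace its facilities by two at $x_i$ and $x_j$.
If the pair used two facilities, this saves $c_i+c_j$.
If it used one, then $c_i+c_j\ge1.06\theta$, and this saves $c_i+c_j-\theta\ge(c_i+c_j)/20$.
The claim follows.

Let $\Delta_{ij}(\vec x)$ be the expected loss of $\{i,j\}$ under $f(\vec x)$, and let $\bar c_i(\vec x)$ be the expected cost of agent $i$.
As $f$ opens at most $k$ facilities, the claim and Lemma~\ref{lem:price} give
\begin{equation}\label{eq:excess}
\EE\,T(f(\vec X))-\EE T_k\ge\frac1{20}\sum_{i<j}\EE\Delta_{ij}(\vec X)-o(nb).
\end{equation}

Fix $i<j$.
Let $E$ be the set of profiles in the unit cube such that $x_i\in[\frac14,\frac34]^d$, $0.85\theta\le t\le0.9\theta$, and the other $n-2$ agents are more than $6\theta$ away from $x_i$.
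Since $\theta^d$ is of order $1/n$,
\[
\Pr(E)\ge c\,\theta^d\big(1-(12\theta)^d\big)^n\ge c/n.
\]
For $\vec x\in E$, obtain $\vec x'$ by moving $x_i$ to $x_i+\frac14(x_i-x_j)$.
Obtain $\vec x''$ by moving instead $x_j$ to $x_j+\frac14(x_j-x_i)$.
For large $n$, both profiles stay in the unit cube.
The pair is isolated in all three profiles, and in the last two its distance is $\frac54t\ge1.06\theta$.
Truthfulness and the triangle inequality give $\bar c_i(\vec x)\le\bar c_i(\vec x')+t/4$ and $\bar c_j(\vec x)\le\bar c_j(\vec x'')+t/4$.
Therefore
\[
\Delta_{ij}(\vec x)+\Delta_{ij}(\vec x')+\Delta_{ij}(\vec x'')
\ge t-\bar c_i(\vec x)-\bar c_j(\vec x)+\bar c_i(\vec x')+\bar c_j(\vec x'')\ge\frac t2.
\]
The maps $\vec x\mapsto\vec x'$ and $\vec x\mapsto\vec x''$ are linear, with determinant $(5/4)^d\ge1$.
Integrating over $E$, we get $3\,\EE\Delta_{ij}(\vec X)\ge0.4\,\theta\Pr(E)\ge cb/n$.
So the right-hand side of \eqref{eq:excess} is at least $cnb$ for large $n$.
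Since $T_k\le Cnb$, the theorem follows.
\qed
\end{proof}

Combining the results above, we obtain the characterization announced in the introduction.

\begin{theorem}\label{thm:iff}
Fix $\sigma>0$, and let $2\le k_n\le(1-\sigma)n$ for all large $n$.
For instances with $n$ agents and $k_n$ facilities, the following are equivalent as $n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item $k_n\to\infty$ and $k_n/n\to0$.
\item $B_{ar}(\APM,\mu)\to1$ for every admissible $\mu$.
\item Some sequence of truthful, possibly randomized, mechanisms $f_n$ satisfies $B_{ar}(f_n,\mu)\to1$ for every admissible $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bayes} shows that (a) implies (b), and Theorem~\ref{thm:truthful} shows that (b) implies (c).
If (a) fails, then along a subsequence either $k_n$ is constant or $k_n/n$ is bounded away from zero.
Then (c) fails, by Theorem~\ref{thm:fixed} in the first case and by Theorem~\ref{thm:linear} in the second.
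\qed
\end{proof}

\section{Conclusion and Future Works}

We have shown that, when $k\to\infty$ and $k=o(n)$, one deterministic truthful mechanism is asymptotically optimal for every admissible distribution, in any fixed dimension.
In this regime, the designer loses nothing to first order from facing strategic agents and not knowing their distribution.
For $2\le k\le(1-\sigma)n$, no other regime admits such a guarantee, even with randomization.

Several questions remain.
The first is quantitative: for Lipschitz densities, how fast can the ratio of a truthful prior-independent mechanism approach $1$?
The second is to find the best ratio when $k/n$ tends to a constant in $(0,1)$, and to treat the case $k/n\to1$, which our lower bound does not cover.
Lastly, our guarantee on the ratio excludes purely singular distributions, such as populations that live along an unknown road network.
Handling them would require a mechanism that also learns the dimension of the support.

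\end{document}
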